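# Distributed Training That Byzantine Peers Cannot Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative training can be protected by recomputing a random sample of the gradients and banning the peers who lied. This preserves convergence, but a peer that lies rarely is rarely caught, and its lies stay in the model. We show that spot checks can nevertheless remove all Byzantine influence. For any optimizer that adds Gaussian noise to sums of clipped gradients, we give a protocol whose entire trajectory, under any attack, is exponentially close in total variation to an honest run. It needs no trusted party and tolerates any Byzantine minority. On smooth non-convex problems it keeps the rate of parallel SGD, and the recomputed fraction tends to zero with the target error. We also determine the price of this guarantee up to logarithmic factors. For smooth convex learning from $N$ samples in dimension $d$, with a referee and an honest majority of workers, the optimal rate is attainable securely with $\tilde\Theta(\min\{N,\sqrt{dN}\})$ recomputed gradients. The lower bound holds for arbitrary protocols and a single Byzantine worker.

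## 1 Introduction

Groups that pool their hardware to train a model must rely on gradients computed by strangers. Gorbunov et al. (2022) observed that public training data make these gradients checkable. Their protocol, BTARD, has random validators repeat a small share of the work. Persistent attackers are eventually banned, and the leading term of the convergence rate is that of parallel SGD.

Convergence does not establish that the model can be trusted. Many models have small loss, and a backdoored one can be computationally indistinguishable from a clean one (Goldwasser et al., 2022). With $m$ validators among $n$ peers, a peer that alters one gradient is validated with probability about $m/n$. The participants would like a stronger assurance: every property of the model, including those nobody thought to test, should be as likely as it would have been without attackers.

This seems to require checking every gradient, since an unchecked lie cannot be undone. We show that it does not. The runs in which a lie is caught can be overcorrected so that they cancel, in distribution, the runs in which it is missed.

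Our contributions are the following.

- We give a correction rule that turns random checks of an untrusted sum into a sample from the Gaussian centered at the *true* sum, up to exponentially small error (Lemma 1).
- We build a serverless All-Reduce protocol from it. No Byzantine minority can change the law of the training trajectory, whatever the loss and the optimizer (Theorem 1).
- Under the noise assumptions of Gorbunov et al., we show that this protocol attains the non-convex rate of parallel SGD with a vanishing fraction of recomputation (Theorem 2).
- We find the minimax trade-off between risk and recomputation for secure smooth convex learning, up to logarithmic factors (Theorem 3).

## 2 Related work

### 2.1 Byzantine-tolerant optimization

**Robust aggregation and checks.** History-based methods (Alistarh et al., 2018; Karimireddy et al., 2021; Shi et al., 2025) and methods with random checks (Gorbunov et al., 2022; Tupitsa et al., 2023) bound the optimization error. They leave the attacker free to choose among models that meet the bound.

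**Redundancy.** Draco (Chen et al., 2018) recovers exact gradients against $b$ attackers by computing each one $2b+1$ times. Refereed delegation (Canetti et al., 2011) resolves disagreements cheaply, but also repeats the whole computation.

### 2.2 Verification of training

Proof-of-learning (Jia et al., 2021) and recent systems (Su et al., 2026; Liu & Sharma, 2026) replay sampled steps to detect deviations. Ge et al. (2026) check private training at random, under a relaxed notion that tolerates some deviations. Seddik et al. (2026) study how honest updates and light verification absorb backdoors. Our requirement also covers the attacks that are never detected.

### 2.3 Privacy and exact sampling

Clipping and noise come from private SGD (Abadi et al., 2016), and privacy is known to limit the effect of a few corrupted inputs (Ma et al., 2019). Noise alone is not enough here. One unchecked lie of size $G$ under noise of scale $s$ moves the law by order $G/s$, so negligible error would require enormous noise.

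Sampling from a residual distribution is the maximal coupling device used in exact unlearning (Ullah et al., 2021) and speculative decoding (Leviathan et al., 2023). Our product of signed kernels is related to the Poisson estimator (Beskos et al., 2006). We have not found earlier work that uses these tools to cancel undetected Byzantine faults.

## 3 Method

A **noisy-sum algorithm** releases vectors $y^1,\dots,y^T$. At step $t$, the data and the earlier releases define $B$ tasks with values $g_1,\dots,g_B\in\mathbb R^d$ of norm at most $G$. The algorithm releases
$$y^t\sim\mathcal N(\mu,s^2I),\qquad \mu=\sum_i g_i .$$
Typically $g_i$ is a clipped gradient, and the releases drive SGD, Adam or another optimizer.

Up to $b$ of the $n$ peers are Byzantine. They are fixed in advance, collude, have unlimited computing power, and see everything except future random coins. Communication is synchronous and authenticated, and a missing message is read as zero. Arithmetic is exact, so repeating a task reproduces its value.

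**Definition 1.** A protocol is *$\eta$-secure* for a reference algorithm if, for every dataset and every attack, the law of its outputs is within total variation distance $\eta$ of the law of the reference outputs.

Section 3.1 gives the correction rule and Section 3.2 the protocol. Section 3.3 analyzes convergence, and Section 3.4 determines how much recomputation is necessary. Throughout, the integer $\kappa\ge1$ is a security parameter.

### 3.1 Corrected spot checks

Suppose the tasks are divided into groups. Group $c$ comes with a reported sum $v_c$ and one checkable claim per task. Its true sum is $v_c+\Delta_c$, and $k_c$ of its claims are false. We assume
$$\|\Delta_c\|\le\rho k_c. \tag{1}$$
Each claim is audited independently with probability $1-e^{-\lambda}$. Group $c$ is therefore *exposed* with probability $\pi_c=1-e^{-\lambda k_c}$. We learn $\Delta_c$ and $k_c$ only for exposed groups, by recomputing them.

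Fix an integer $D\ge1$ and let $\varphi$ be the density of $\mathcal N(0,s^2I/D)$. For an exposed group, put
$$q_c=\frac{\varphi(\cdot-\Delta_c)-(1-\pi_c)\varphi}{\pi_c}. \tag{2}$$
This function integrates to one. Let $\bar q_c$ be its normalized positive part.

> **Algorithm 1: Correct**
> 1. Audit the claims, and let $S$ be the set of exposed groups. If $|S|>D$, return $0$.
> 2. Independently draw $\zeta_c\sim\bar q_c$ for $c\in S$ and $\zeta_0\sim\mathcal N(0,s^2(1-|S|/D)I)$.
> 3. Return $\sum_c v_c+\zeta_0+\sum_{c\in S}\zeta_c$.

Rejection sampling from $\varphi(\cdot-\Delta_c)$ produces $\zeta_c$ in at most $1/\pi_c$ expected trials, without evaluating gradients.

**Lemma 1.** *Assume (1) and $\lambda s\ge\rho\sqrt{2\kappa D}$. Assume also that either there are at most $D$ groups, or $D\ge\kappa$ and $\sum_c\pi_c\le D/15$. Then the output of Algorithm 1 is within $2De^{-\kappa}$ of $\mathcal N(\sum_c(v_c+\Delta_c),s^2I)$ in total variation.*

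**Intuition behind the proof.** Definition (2) says that $(1-\pi_c)\varphi+\pi_cq_c$ is the correctly shifted Gaussian. The difficulty is that $q_c$ can be negative. However, a large shift requires many false claims, which makes $1-\pi_c$ small. As a result, the negative mass is exponentially small for every attack. The proof is in Appendix A.

### 3.2 Secure All-Reduce

We now remove any trusted party. As in BTARD, all peers can access the data, and they have a broadcast channel and public random coins. We treat the last two as ideal and do not count the cost of generating coins. The coins must be unbiasable, so commit-and-reveal with restarts is insufficient. An honest majority can use verifiable secret sharing instead (Rabin & Ben-Or, 1989).

Peers transmit only sums of gradients. Short random sketches of the individual gradients serve as the claims in (1). The protocol uses two subroutines.

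**Check** obtains a value that any peer can compute. A committee of $3\kappa$ active peers, sampled with replacement, computes and broadcasts it. If members who are not yet banned disagree, everyone computes the value and bans those who were wrong. Simultaneous checks are resolved in a fixed order.

**Repair** calls Check on each peer's share of the tasks, obtaining its true sum and true sketches. All peers then broadcast the All-Reduce messages that they sent and received. A peer whose own record or broadcasts contradict the protocol is banned. If nobody has been banned during this step and two records disagree about a message, the first such pair is removed. This last rule is BTARD's Eliminate.

> **Algorithm 2: one step of Secure All-Reduce**
> 1. Split the $B$ tasks evenly among the active peers. Sum their values by ordinary Butterfly All-Reduce. Peer $w$ obtains $v^{(w)}$.
> 2. Draw a public matrix $\Pi\in\mathbb R^{8\kappa\times d}$ with independent $\mathcal N(0,1/(8\kappa))$ entries. Peer $w$ broadcasts $\Pi v^{(w)}$, and $c_i=\Pi g_i$ for each of its tasks.
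> 3. Test that every broadcast $\Pi v^{(w)}$ equals $\sum_ic_i$ and that every $\|c_i\|\le2G$. If the test fails, run Repair, release a fresh sample of $\mathcal N(\mu,s^2I)$, and end the step.
> 4. Run Algorithm 1 with public coins, a single group, $D=1$ and $\lambda=8G\sqrt{2\kappa}/s$. Audit $c_i$ by calling Check on $\Pi g_i$. If the group is exposed, obtain $\Delta$ and $k$ from Repair.

**Theorem 1.** *Let $b<n/2$, $B\ge n$ and $\kappa\ge\ln(B+1)$. For every noisy-sum algorithm, Algorithm 2 is $\eta$-secure with $\eta=5Te^{-\kappa}$. Outside an event of probability at most $\eta$:*

1. *At least $n-2b$ honest peers remain active, and they agree on every release.*
2. *Repair runs at most $b$ times during the whole training.*
3. *Honest peers evaluate at most $BT+3\kappa U+(3\kappa+2)bB$ tasks, where the number $U$ of audits satisfies $\mathbb EU\le\lambda BT$.*

*In a step without Repair, each peer sends $O(d+n)$ numbers point to point, and $O(\kappa^2B)$ numbers are broadcast in total. A Repair broadcasts $O(\kappa nd+\kappa^2B)$ numbers.*

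The proof is in Appendix B. The guarantee concerns the unconditional law of the trajectory. Steps in which a cheater is exposed must therefore be kept, because they compensate for the steps in which cheating succeeds.

### 3.3 Convergence analysis

Let $f(x)=\mathbb Ef(x,\xi)$ be $L$-smooth on $\mathbb R^d$, with $f(x^1)-\inf f\le\Delta_0$. The following conditions are implied by Assumptions 3.1 and 3.2 of Gorbunov et al. (2022).

**Assumption 1.** For every $x$, the error $e=\nabla f(x,\xi)-\nabla f(x)$ satisfies $\mathbb Ee=0$, $\mathbb E\|e\|^2\le\sigma^2$, and $\mathbb P(\|e\|>u)\le\sigma^4/u^4$ for all $u>0$.

Let $r>0$ be such that $\mathbb Ef(x+aZ)\le f(x)+a^2rL/2$ for all $x$ and $a$, where $Z\sim\mathcal N(0,I)$. One can always take $r=d$. A bound $\operatorname{tr}\nabla^2f\le rL$ also suffices, as in dimension-independent analyses of private SGD (Ma et al., 2022).

**Theorem 2.** *Let Assumption 1 hold and $0<\varepsilon\le\sigma$. Set*
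$$G=4\sigma\Big(\frac\sigma\varepsilon\Big)^{1/3},\quad B=\max\Big\{n,\Big\lceil\frac{6\sigma^2}{\varepsilon^2}\Big\rceil\Big\},\quad T=\Big\lceil\frac{6L\Delta_0}{\varepsilon^2}\Big\rceil,\quad s=\frac{B\varepsilon}{\sqrt{6r}}.$$
*Let the tasks be fresh stochastic gradients at $x^t$, clipped to norm $G$, and let $x^{t+1}=x^t-y^t/(LB)$. This reference algorithm satisfies $\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|\le\varepsilon$.*

*Under the conditions of Theorem 1, Algorithm 2 implements it with error $5Te^{-\kappa}$. Outside the failure event, the expected number of additional evaluations, divided by $BT$, is*
$$O\Big(\kappa^{3/2}\sqrt r\,\Big(\frac\varepsilon\sigma\Big)^{2/3}+\frac{\kappa b\,\varepsilon^2}{L\Delta_0}\Big). \tag{3}$$

**Discussion of the bound.** The base work per peer is $BT/n=O(L\Delta_0/\varepsilon^2+L\Delta_0\sigma^2/(n\varepsilon^4))$ for $\varepsilon^2\le L\Delta_0$, as in parallel SGD. Fix the problem and take $\kappa=\lceil\varepsilon^{-1/3}\rceil$. Then (3) tends to zero as $\varepsilon\to0$, while the attacker's influence decays faster than every power of $\varepsilon$. The proof is in Appendix C.

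### 3.4 The price of security

Could a different reference algorithm, or a better way of replicating work, be much cheaper? We answer this in the following general model.

There are $N$ i.i.d. samples, accessible only through gradient queries. Each loss is convex, $G$-Lipschitz and $L$-smooth on the ball of radius $R$ in $\mathbb R^d$, with $LR\le G$. A trusted referee and $n\ge2$ workers communicate without restriction. The referee outputs a point $Y$ in the ball, and the *risk* is $\mathbb Ef(Y)-\min f$.

Let $W_i$ be the number of honest workers that query sample $i$. The *redundancy* is $\sum_iX_i$, where
$$X_i=\mathbf 1\{\text{the referee queries sample }i\}+(W_i-1)_+ .$$
Thus the first worker to process a sample is free, and every other party that processes it costs one.

**Theorem 3.** *Let $1\le A\le N$.*

*(a) For every $b<n$, there is a protocol with expected redundancy at most $A$ under every attack. It is $O(N(b+\kappa)e^{-\kappa})$-secure for a reference algorithm with risk*
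$$O\left(GR\left[\frac1{\sqrt N}+\min\left\{\frac1{\sqrt A},\ \frac{\sqrt{d\kappa(b+\kappa)}\,\log^{3/2}(2N)}{A}\right\}\right]\right).$$
*If $b\le n/2$, both occurrences of $b+\kappa$ can be replaced by $\kappa$.*

*(b) Consider any protocol that is $\frac1{2nN}$-secure, for some reference algorithm, against one Byzantine worker. Suppose that without attacks its expected redundancy is at most $A$ on every distribution. Then on some distribution of linear losses its risk is*
$$\Omega\left(GR\left[\frac1{\sqrt N}+\min\left\{\frac1{\sqrt A},\ \frac{\sqrt d}{A}\right\}\right]\right).$$

**Discussion of the bounds.** With an honest majority and $\kappa=\Theta(\log(nN))$, the two bounds match up to logarithmic factors. Table 1 states the consequence. Untrusted workers reduce the trusted work from $\alpha^{-2}$ to $\sqrt d/\alpha$. When $d\ge\alpha^{-2}$, security costs as much as letting the referee train alone.

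**Table 1.** Redundancy needed for secure learning with risk $O(\alpha GR)$, for $N^{-1/2}\le\alpha\ll1$ and $1\le b\le n/2$.

| Regime | Necessary | Sufficient |
|---|---|---|
| $d\le\alpha^{-2}$ | $\Omega(\sqrt d/\alpha)$ | $\tilde O(\sqrt d/\alpha)$ |
| $d\ge\alpha^{-2}$ | $\Omega(\alpha^{-2})$ | $O(\alpha^{-2})$ |
| Optimal rate, $\alpha=N^{-1/2}$ | $\Omega(\min\{N,\sqrt{dN}\})$ | $\tilde O(\min\{N,\sqrt{dN}\})$ |

The protocol in (a) has no Repair, so no attack can force it to recompute a batch. It can use up to $\sqrt N$ workers in parallel. The version without $b$ uses only $O(\kappa)$ randomly chosen workers. Proofs are in Appendices D and E.

## 4 Conclusion

Random recomputation can make the law of the whole training run independent of the attack, up to negligible error. For smooth convex learning at the optimal rate, this costs about $\sqrt{dN}$ recomputed gradients when $d\le N$.

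The results assume reproducible arithmetic and a trusted dataset. Algorithm 2 saves work only when the noise multiplier $s/G$ is large compared with $\sqrt\kappa$, which calls for large batches. We have not evaluated it experimentally. We do not know whether (3) is optimal, or whether the factor $\sqrt b$ in Theorem 3(a) is needed when all workers are used.

# Appendix

## A Proof of Lemma 1

We may assume $De^{-\kappa}\le1$. Groups with $k_c=0$ have $\Delta_c=0$ and are never exposed, so we ignore them. We subtract $\sum_cv_c$ from the output throughout.

**The kernels are almost nonnegative.** Fix a group and write $a=\lambda k_c$ and $u=\|\Delta_c\|\sqrt D/s$. The hypotheses give $u\le a/\sqrt{2\kappa}$. Under $\varphi$, the ratio $\varphi(\cdot-\Delta_c)/\varphi$ is distributed as $e^{-uZ-u^2/2}$, with $Z$ standard normal. Hence the negative mass $\nu_c$ of $q_c$ satisfies
$$\pi_c\nu_c=e^{-a}\,\mathbb E\big(1-e^{-(uZ+u^2/2-a)}\big)_+ .$$
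For $\beta>0$ we have $(1-e^{-x})_+\le x_+\le e^{\beta x}/(e\beta)$. Taking $\beta=2\kappa/a$ gives
$$\pi_c\nu_c\le\frac{e^{-a}}{e\beta}\exp\Big(\frac{\beta^2u^2}2+\frac{\beta u^2}2-\beta a\Big)\le\frac{ae^{-a/2}}{2e\kappa}\,e^{-\kappa}.$$
Since $ae^{-a/2}\le1-e^{-a}=\pi_c$, we obtain $\nu_c\le e^{-\kappa}/5$. Consequently
$$\|q_c-\bar q_c\|_1=2\nu_c\le\tfrac25e^{-\kappa}. \tag{4}$$

**An exact signed identity.** Let $\delta_x$ denote the point mass at $x$. For every set $S$ of groups, define the signed measure
$$M_S=\mathcal N(0,s^2I)*\mathop{\ast}_{c\in S}\frac{\delta_{\Delta_c}-(1-\pi_c)\delta_0}{\pi_c}.$$
Groups are exposed independently. The expected factor of group $c$ is $(1-\pi_c)\delta_0+\delta_{\Delta_c}-(1-\pi_c)\delta_0=\delta_{\Delta_c}$. Therefore
$$\mathbb EM_S=\mathcal N\Big(\sum_c\Delta_c,\ s^2I\Big).$$
Let $P_S$ be the law of the output given $S$. It suffices to bound $\frac12\mathbb E\|M_S-P_S\|_1$.

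**Few exposed groups.** If $|S|\le D$, assign variance $s^2/D$ to each exposed group. Then $M_S$ is the convolution of the $q_c$ with the law of $\zeta_0$, and $P_S$ is the same convolution with the $\bar q_c$. Expanding $q_c=\bar q_c+(q_c-\bar q_c)$ and using (4),
$$\|M_S-P_S\|_1\le\big(1+\tfrac25e^{-\kappa}\big)^D-1\le De^{-\kappa}.$$
This completes the proof when there are at most $D$ groups.

**Many exposed groups.** If $|S|=j>D$, split the Gaussian into $j$ factors with density $\psi$ and covariance $s^2I/j$. Group $c$ then contributes
$$\psi(\cdot-\Delta_c)+\frac{1-\pi_c}{\pi_c}\big(\psi(\cdot-\Delta_c)-\psi\big).$$
We have $(1-\pi_c)/\pi_c\le1/(\lambda k_c)$. Pinsker's inequality gives $\|\psi(\cdot-\Delta_c)-\psi\|_1\le\rho k_c\sqrt j/s$. So each factor has norm at most $1+\sqrt{j/D}\le2\sqrt{j/D}$, and $\|M_S-P_S\|_1\le2(2\sqrt{j/D})^j$. Moreover,
$$\mathbb P(|S|=j)\le\frac{(\sum_c\pi_c)^j}{j!}\le\Big(\frac{eD}{15j}\Big)^j.$$
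Since $2e/15<1/e$, these sets contribute at most $\sum_{j>D}2e^{-j}\le2e^{-\kappa}$.

The total variation distance is thus at most $(D+2)e^{-\kappa}/2\le2De^{-\kappa}$. ∎

**Composition.** We use the following standard fact. Suppose that, given the full history, each release is within $\eta_0$ of its reference law unless a failure has already occurred. Then a sequence of $T$ releases is within $T\eta_0+\mathbb P(\text{failure})$ of its reference law. To see this, couple the two runs maximally, release by release, until the first failure or disagreement.

## B Proof of Theorem 1

**Failure events.** Consider a step that begins with a strict honest majority among the active peers. Let $v$ be the All-Reduce output of the first active honest peer. Both $v$ and the true $g_i$ are fixed before $\Pi$ is drawn.

The Chernoff bound gives $\mathbb P(\chi_\ell^2\ge4\ell)\le e^{-\ell/4}$ and $\mathbb P(\chi^2_\ell\le\ell/4)\le e^{-\ell/4}$. Take $\ell=8\kappa$. Except with probability $(B+1)e^{-2\kappa}\le e^{-\kappa}$,
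$$\|\Pi g_i\|\le2G\ \text{ for all }i,\qquad\|v-\mu\|\le2\|\Pi(v-\mu)\|. \tag{5}$$

The step uses at most $B+n\le2B$ committees. The probability that one of them has no honest member is at most $2B\,2^{-3\kappa}\le2e^{-\kappa}$. Otherwise every Check returns the true value and bans only Byzantine peers. At this cost in total variation, we may analyze an idealized step in which Check always has these properties.

**Law of the release.** Condition on the history through line 2, and assume (5). If the test in line 3 fails, Repair finds $\mu$ and the release has exactly the reference law.

Suppose the test passes. Distinct vectors fixed before $\Pi$ have distinct sketches almost surely, so all active honest peers hold the same $v$. Let $k$ be the number of indices with $c_i\ne\Pi g_i$. By (5) and the test,
$$\|v-\mu\|\le2\Big\|\sum_i(c_i-\Pi g_i)\Big\|\le8Gk .$$
This is (1) with $\rho=8G$. The group is exposed exactly when a false $c_i$ is audited, and the adversary can no longer affect this event or the sampling that follows. Lemma 1 with $D=1$ gives error $2e^{-\kappa}$.

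Each step therefore contributes at most $5e^{-\kappa}$.

**Removals.** Honest peers are never banned. Two honest records never disagree, so each removed pair contains a Byzantine peer. The honest majority is thus preserved, and at most $b$ honest peers are lost. Composition now gives security and item 1.

Suppose that a step runs Repair and removes nobody. Then the records agree with each other, follow the protocol, and start from the true sums and sketches. So every $c_i$ is true and every broadcast $\Pi v^{(w)}$ equals $\Pi\mu$. By (5), neither line 3 nor line 4 would have called Repair. Hence each step with a Repair removes a Byzantine peer, which proves item 2.

**Cost.** Line 1 costs at most $B$ evaluations per step. Each audit costs $3\kappa$, and each task is audited with probability at most $\lambda$. The committees of one Repair cost $3\kappa B$.

If a step starts with $n'$ active peers, a disagreement within a committee costs at most $n'\lceil B/n'\rceil\le2B$ evaluations. It bans a new Byzantine peer, so it occurs at most $b$ times. This proves item 3.

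Finally, Butterfly All-Reduce sends $O(d+n)$ numbers per peer. Line 2 broadcasts $O(\kappa B)$ numbers, and each audit broadcasts $O(\kappa^2)$. Repair broadcasts $3\kappa$ copies of each share's sum and sketches, together with $O(nd)$ numbers of records. ∎

## C Proof of Theorem 2

Fix $x=x^t$ and write $g=\nabla f(x)$. Let $\bar g$ be the expectation of a clipped stochastic gradient. Clipping is 1-Lipschitz, so a clipped gradient has variance at most $\sigma^2$. By the definition of $r$ and smoothness,
$$\mathbb E[f(x^{t+1})\mid x^t]\le f(x)-\frac1{2L}\Big(\|g\|^2-\|g-\bar g\|^2-\frac{\sigma^2}B-\frac{rs^2}{B^2}\Big). \tag{6}$$
Each of the last two terms in the parentheses has magnitude at most $\varepsilon^2/6$. We claim that
$$\|g\|^2-\|g-\bar g\|^2\ge\varepsilon\|g\|-\varepsilon^2/3. \tag{7}$$

If $\|g\|\le G/2$, then
$$\|g-\bar g\|\le\mathbb E(\|e\|-G/2)_+\le\int_{G/2}^\infty\frac{\sigma^4}{u^4}\,du=\frac\varepsilon{24}.$$
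Now (7) follows from $\|g\|^2\ge\varepsilon\|g\|-\varepsilon^2/4$.

If $\|g\|>G/2$, compare $\bar g$ with the clipped version of $g$. Since $G\ge4\sigma$,
$$\|g-\bar g\|\le(\|g\|-G)_++\sigma\le\|g\|-\sigma.$$
The left side of (7) is then at least $\sigma\|g\|\ge\varepsilon\|g\|$.

Summing (6) over $t$ gives
$$\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|\le\frac{2\varepsilon}3+\frac{2L\Delta_0}{\varepsilon T}\le\varepsilon .$$
For the stated parameters, $\lambda=8G\sqrt{2\kappa}/s\le19\sqrt{\kappa r}\,(\varepsilon/\sigma)^{2/3}$. Theorem 1 bounds the relative overhead by $3\kappa\lambda+(3\kappa+2)b/T$, which gives (3). ∎

## D Proof of Theorem 3(a)

The referee can obtain risk $O(GR/\sqrt A)$ with perfect security by running SGD alone on $\lfloor A\rfloor$ samples. It remains to prove the other bound.

### D.1 The reference algorithm

We use tree aggregation (Dwork et al., 2010) of weighted gradient differences, following Zhang et al. (2022), with Frank–Wolfe steps as in Asi et al. (2021).

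Choose a batch size $B\le\sqrt N$. Put $T=\lfloor N/B\rfloor$ and $h=\lfloor\log_2T\rfloor+1$, and start from $x^0=x^1=0$. Step $t$ takes $B$ new samples and defines
$$g_i=t\nabla f(x^t,\xi_i)-(t-1)\nabla f(x^{t-1},\xi_i).$$
Whenever a dyadic interval of steps is completed, release the sum of its $g_i$ plus independent $\mathcal N(0,s^2I)$ noise. There are at most $2T$ releases, and each sample enters at most $h$ of them.

Let $S_t$ be $1/B$ times the sum of the at most $h$ releases in the dyadic partition of $\{1,\dots,t\}$. Choose $w^t$ in the ball to minimize $\langle S_t,w\rangle$, and set
$$x^{t+1}=x^t+\tfrac2{t+1}(w^t-x^t).$$
The output is $x^{T+1}$.

Since $\|x^t-x^{t-1}\|\le4R/t$, we have $\|g_i\|\le H:=G+4LR\le5G$. The conditional means of the batch averages telescope to $t\nabla f(x^t)$. So $e_t=S_t-t\nabla f(x^t)$ is a martingale term plus Gaussian noise, and
$$\mathbb E\|e_t\|\le V:=H\sqrt{T/B}+s\sqrt{dh}/B .$$

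Let $F_t=f(x^t)-\min f$. Smoothness, convexity and the choice of $w^t$ give
$$F_{t+1}\le\frac{t-1}{t+1}F_t+\frac{4R\|e_t\|}{t(t+1)}+\frac{8LR^2}{(t+1)^2}.$$
Multiply by $t(t+1)$ and sum. Using $BT\ge N/2$ and $T+1\ge\sqrt N$, we get
$$\mathbb EF_{T+1}\le\frac{4RV+8LR^2}{T+1}=O\Big(\frac{GR}{\sqrt N}+\frac{Rs\sqrt{dh}}N\Big). \tag{8}$$

### D.2 The secure implementation

Set
$$p=\frac A{N(h+1)},\quad\lambda=-\ln(1-p),\quad D=120(b+\kappa),\quad s=\frac{2H\sqrt{2\kappa D}}p .$$

Reports are collected in rounds, with at most one task per active worker in a round. Each task is assigned only once. The referee projects the report onto the ball of radius $H$ and *screens* it, by recomputation, with probability $p$. A report found false is corrected, and its author is banned. The author's earlier reports are kept.

Each release is produced by Algorithm 1 with fresh audits. Every report is its own group, and its claim is that it equals $g_i$. These audits do not change the stored reports or ban anyone. Condition (1) holds with $\rho=2H$, and an audit reveals $\Delta_c$ at no further cost.

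**Redundancy.** No sample is given to two workers. The referee queries each sample with probability at most $(h+1)p$. The expected redundancy is therefore at most $A$ under every attack.

**Security.** List the false reports in order of submission. Each is screened by a fresh coin, and at most $b$ of them can be caught. Put $K=\lceil8(b+\kappa)/p\rceil$. The probability that at least $K$ false reports are ever submitted is at most
$$\mathbb P(\mathrm{Bin}(K,p)\le b)\le e^{-Kp/8}\le e^{-\kappa}.$$
As long as fewer have been submitted, each release has $\sum_c\pi_c\le8(b+\kappa)=D/15$. Also $\lambda s\ge\rho\sqrt{2\kappa D}$, since $\lambda\ge p$. Lemma 1 and composition give total error at most $(4TD+1)e^{-\kappa}$. Substituting $s$ into (8) proves the risk bound.

**Honest majority.** If $b\le n/2$, sample $2\kappa$ workers with replacement, and run the protocol on them with $2\kappa$ in place of $b$. Output $0$ if all of them are banned. This requires all of them to be Byzantine, which has probability at most $4^{-\kappa}$. ∎

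## E Proof of Theorem 3(b)

We first show that a sample can influence the output of a secure protocol only to the extent that it is recomputed. Below, $\mathbb P_a$ and $\mathbb E_a$ refer to the run on dataset $a$ without attacks.

**Lemma 2.** *Let a protocol be $\eta$-secure against one Byzantine worker. If datasets $a$ and $a'$ differ only in sample $i$, then for every event $E$ determined by the output,*
$$\mathbb P_{a'}(E)-\mathbb P_a(E)\le\mathbb E_aX_i+\mathbb E_{a'}X_i+2n\eta .$$

*Proof.* Let $Q_w$ be the event that worker $w$ queries sample $i$. Let $O_w$ be the event that $w$ queries it and no other party does. Let $O_0$ be the event that nobody queries it.

Consider the attack on dataset $a$ in which $w$ runs its honest code, but with $a'_i$ in place of $a_i$. Fix all random coins.

- If $Q_w$ fails in the honest run on $a$, the attacked run is identical to that run.
- If $O_w$ holds in the honest run on $a'$, the attacked run is identical to that run.

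These cases are disjoint, because in the attacked run $w$ accesses sample $i$ in the second case and not in the first. The attacked run and the honest run on $a$ are both within $\eta$ of the reference law. Hence
$$\mathbb P_a(E\setminus Q_w)+\mathbb P_{a'}(E\cap O_w)\le\mathbb P_a(E)+2\eta,$$
that is, $\mathbb P_{a'}(E\cap O_w)\le\mathbb P_a(E\cap Q_w)+2\eta$. Also, $\mathbb P_{a'}(E\cap O_0)=\mathbb P_a(E\cap O_0)$.

The events $O_0,O_1,\dots,O_n$ partition $\{X_i=0\}$, and $W_i+\mathbf 1_{O_0}\le1+X_i$. Summing gives
$$\mathbb P_{a'}(E,\,X_i=0)\le\mathbb P_a(E)+\mathbb E_aX_i+2n\eta .$$
Finally, $\mathbb P_{a'}(X_i\ge1)\le\mathbb E_{a'}X_i$. ∎

The rest is an argument of Assouad type.

**The hard family.** Put $m=\min\{d,\lfloor A\rfloor\}$ and $\tau=m/(10A)\le1/10$. Draw $\theta$ uniformly from $[-\tau,\tau]^m$. Given $\theta$, a sample equals the signed basis vector $\pm\mathbf e_j$ with probability $(1\pm\theta_j)/(2m)$, for $j\le m$. The loss is $f(x,\xi)=-G\langle\xi,x\rangle$, so $f(x)=-G\langle\theta,x\rangle/m$.

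**The output responds weakly to $\theta$.** The function $P_j(\theta)=\mathbb P_\theta(Y_j>0)$ is a polynomial. Differentiating the product measure gives
$$\partial_jP_j=\frac1{2m}\sum_{i=1}^N\Big(\mathbb P_\theta(Y_j>0\mid\xi_i=\mathbf e_j)-\mathbb P_\theta(Y_j>0\mid\xi_i=-\mathbf e_j)\Big).$$
Apply Lemma 2 with the other samples fixed. Each of $\pm\mathbf e_j$ has probability at least $1/(4m)$, and $2nN\eta\le1$. Therefore
$$\partial_jP_j\le u_j(\theta):=2\,\mathbb E_\theta\sum_iX_i\mathbf 1\{\xi_i=\pm\mathbf e_j\}+\frac1{2m}.$$
The $u_j$ are nonnegative, and $\sum_ju_j\le2A+\frac12\le\frac52A$.

Let $z_j=1$ if $Y_j>0$, and $z_j=-1$ otherwise. Integration by parts in $\theta_j$ gives
$$\mathbb E\sum_j\theta_jz_j=\sum_j\mathbb E\big[(\tau^2-\theta_j^2)\,\partial_jP_j\big]\le\frac52A\tau^2=\frac{m\tau}4 .$$

**Wrong signs cause risk.** Let $J=\{j:\theta_jz_j<0\}$. Since $\mathbb E\|\theta\|_1=m\tau/2$, the last display gives $\mathbb E\|\theta_J\|_1\ge m\tau/8$. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\|\theta_J\|^2\ge m\tau^2/64$.

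For $j\in J$ we have $\theta_jY_j\le0$, so $\langle\theta,Y\rangle\le R\|\theta_{J^c}\|$. Using $\|\theta\|\le\tau\sqrt m$, the risk averaged over $\theta$ is at least
$$\frac{GR}m\,\mathbb E\big(\|\theta\|-\|\theta_{J^c}\|\big)\ge\frac{GR}m\cdot\frac{\mathbb E\|\theta_J\|^2}{2\tau\sqrt m}\ge\frac{GR\sqrt m}{1280\,A}.$$
Since $m\ge\min\{d,A/2\}$, this is $\Omega(GR\min\{1/\sqrt A,\sqrt d/A\})$.

**The statistical term.** Take instead $m=1$ and $\theta=\pm1/(4\sqrt N)$. By Pinsker's inequality, the two laws of the dataset are within total variation distance $1/2$. Any algorithm therefore has $\theta Y_1\le0$ with probability at least $1/4$ under one of them, and incurs risk at least $GR/(16\sqrt N)$.

The larger of the two lower bounds is at least half their sum. ∎
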